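# The Conjugate Gradient Work Bound Is Optimal for Stable Short-Range Preconditioned Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a lower bound on the total work of preconditioned iterative methods. For every power of two $q$, we construct symmetric positive definite matrices $A$ with $q+2$ nonzeros per row and condition number at most $\kappa$. On these matrices, a method composed of sparse products and sparse triangular solves needs work at least
$$c\,\mathrm{nnz}(A)\,\frac{\sqrt\kappa\,\ln(1/\varepsilon)}{1+\log_q k}$$
to reach relative error $\varepsilon\le 1/4$ for a typical right-hand side. The matrices of the method may depend arbitrarily on $A$, but not on the right-hand side, and they may couple unknowns at graph distance at most $k$. We assume that $\kappa$, $k$, $\ln(1/\varepsilon)$, the number of stages, the scalar coefficients and the norms of all operators are bounded by a small power of $\log_q n$, where $n$ is the dimension. For $k$ polynomial in $q$, the bound matches the unpreconditioned one up to a constant factor. It applies to the preconditioned regularized conjugate gradient method with arbitrary shifts, orderings and inner stopping rules.

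**Key words:** Conjugate gradient method, Regularization, Incomplete factorization, Arithmetic complexity, Lower bound, Expander graph.

## 1. Introduction

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathrm{nnz}(\cdot)$ for the number of nonzeros. Our subject is the cost of solving
$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n, \tag{1}$$
where $A$ is sparse and *symmetric positive definite* (SPD), with condition number $\kappa_2(A)\le\kappa$. The solution is denoted by $x^*$.

The *conjugate gradient* (CG) method [8] reduces the error in the energy norm by a factor $\varepsilon$ with
$$O\big(\mathrm{nnz}(A)\sqrt\kappa\,\ln(1/\varepsilon)\big) \tag{2}$$
operations. The Chebyshev iteration does the same in the Euclidean norm. Preconditioning improves (2) for special matrices. On the five-point Laplacian, *symmetric successive overrelaxation* (SSOR) and modified *incomplete Cholesky* (IC) factorization replace $\sqrt\kappa$ by $\kappa^{1/4}$ [3, 7]. Every diagonally dominant SPD matrix has an approximate Cholesky factor of linear size that removes the dependence on $\kappa$ [12].

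Bai and Zhang [4] proposed a way to carry such gains to general SPD matrices. Their *preconditioned regularized conjugate gradient* (PRCG) method solves a sequence of systems with the shifted matrix $A+\nu I$, for which a stable IC or SSOR preconditioner is easier to obtain; see also [13]. They measure efficiency by error reduction per operation. This raises the question of whether some combination of shifts, triangular factors and inner/outer iterations improves (2) for all sparse SPD matrices.

The lower bounds known to us do not answer this question. The oracle bounds of Nemirovsky and Yudin [16] and of Dereziński, Epperly and Meyer [6] allow access to $A$ only through matrix-vector products, which excludes factorizations. The hardness results of Kyng and Zhang [10] are reductions between classes of systems. A lower bound on the preconditioned condition number would not suffice either, since CG can exploit clustered eigenvalues and the preconditioner can change between steps. Finally, one cannot argue that information travels one edge per step, because a single triangular solve can carry it across the entire graph.

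In this paper we give a negative answer for stable methods of short range, with unlimited free preprocessing. If the nonzeros used by a method join unknowns at distance at most $k$ in the graph of $A$, then on certain matrices with $q+2$ nonzeros per row its work can fall below (2) only by a factor $O(1+\log_q k)$. This holds already with four nonzeros per row. It remains informative when $k$ is so large that $A^{-1}$ itself is well approximated by a matrix of range $k$.

Stability means that all operators and coefficients are bounded by a number $K$, which also bounds $\kappa$, $k$ and the number of stages. The lower bound does not deteriorate with $K$, but it requires $\log_q n\ge K^{12}$. The result therefore concerns guarantees that, like (2), hold uniformly in the dimension.

The proof cuts the computation into segments, as Hong and Kung [9] did for data movement. We apply Stallings folding [18] to the nonzeros used in each segment, and then an expander walk estimate in the manner of [1]. This shows that a segment advances information only a short way along a *typical* geodesic, however far it reaches along special ones. Shifted adjacency matrices of high-girth expanders were used by Andoni, Krauthgamer and Pogrow [2] to bound the number of entries of $b$ needed to find one entry of $x^*$. Locating the large entries of an inverse by polynomial approximation follows [5].

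Section 2 defines the class of methods, and Section 3 proves the lower bound. Section 4 applies it to the PRCG method. Section 5 treats indefinite and nonsymmetric systems.

## 2. The Sparse Preconditioned Scheme

The graph $G$ of $A$ has vertices $1,\dots,n$ and an edge for each pair of off-diagonal nonzeros. We consider methods of the following form.

**Method 2.1.** (The sparse preconditioned scheme).

1. Set $z_0:=b$.
2. For $i=1,\dots,t$, solve
$$T_iz_i=\sum_{j<i}\theta_{ij}B_{ij}z_j+u_i. \tag{3}$$
3. Output $x:=z_t$.

The intermediate vectors $z_i$ may have any length. After a symmetric permutation, which may depend on $i$, the nonsingular matrix $T_i$ is block lower triangular. Each of its diagonal blocks is either $1\times1$ or has at most $10^{-11}\mathrm{nnz}(A)$ nonzeros. In particular, $T_i$ may be triangular in any ordering. The vector $u_i$ lies in a subspace $\mathcal U_i$.

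The matrices $T_i,B_{ij}$ and the subspaces $\mathcal U_i$ may depend on $A$ in any way, but not on $b$. The *parameters* $\theta_{ij}\in\mathbb R$ and $u_i\in\mathcal U_i$ may depend on both $A$ and $b$ in any way.

We define the *work* $W$ and the relative work $w$ by
$$W=\mathrm{nnz}(A)+\sum_i\mathrm{nnz}(T_i)+\sum_{j<i}\mathrm{nnz}(B_{ij}),\qquad w=\frac{W}{\mathrm{nnz}(A)}.$$
The first term is the cost of one residual check. Nothing is charged for constructing the matrices, computing the parameters, or factorizing the diagonal blocks.

The entries of $z_0,\dots,z_t$ are called *unknowns*. Each unknown is assigned a vertex of $G$, its *site*. The site of $b_v$ and of $x_v$ is $v$, and the other sites are arbitrary. The scheme has *range* $k\ge1$ if every nonzero of every $T_i$ and $B_{ij}$ joins two unknowns whose sites are at distance at most $k$.

For a positive integer $K$, the scheme is *$K$-admissible* if
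$$t,\ k,\ \|T_i\|,\ \|T_i^{-1}\|,\ \|B_{ij}\|\le K,\qquad \dim\mathcal U_i\le\sqrt n .$$
Its parameters are *admissible* if $|\theta_{ij}|\le K$ and $\|u_i\|\le n\|b\|$.

Subject to these bounds, the class contains the usual algebraic constructions and their compositions:

- Gauss–Seidel, SSOR and no-fill IC have range 1.
- IC with level of fill $\ell$ has range $\ell+1$, whatever ordering, shift or diagonal modification is used.
- Sparse approximate inverses, block relaxations and multilevel cycles are covered when their matrices have range $k$.
- The scalars $\theta_{ij}$ account for the coefficients of restarted, nested and flexible Krylov methods.
- The vectors $u_i$ account for deflation and other dense corrections of low rank.

## 3. Complexity Analysis

Let $q\ge2$ be a power of two, and put $d=q+1$. We use two known results.

**Lemma 3.1.** [14, 15] *For infinitely many $n$ there is a connected bipartite $d$-regular graph $G$ on $n$ vertices, with adjacency matrix $R$, such that:*

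*(a) the girth of $G$ is at least $\frac12\log_q n$;*

*(b) apart from the simple eigenvalues $\pm d$, all eigenvalues of $R$ have modulus at most $2\sqrt q$;*

*(c) there is a symmetric matrix $S$ with $|S_{uv}|=R_{uv}/(2\sqrt q)$ and $\|S\|\le1$.*

Indeed, Morgenstern [15] constructs infinitely many connected nonbipartite $d$-regular graphs whose nontrivial eigenvalues have modulus at most $2\sqrt q$. Their girth is at least $\frac23\log_q N$, where $N$ is the number of vertices. Their bipartite double covers satisfy (a) and (b). By Marcus, Spielman and Srivastava [14], every $d$-regular graph has a signed adjacency matrix with largest eigenvalue at most $2\sqrt q$. For a bipartite graph its spectrum is symmetric, which gives (c).

For $\kappa\ge4$ we define
$$\zeta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\frac{\zeta+\zeta^{-1}}2=\frac{\kappa+1}{\kappa-1},\qquad A=\tau I-S. \tag{4}$$
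Then $A$ is SPD, has graph $G$, and has $q+2$ nonzeros per row. Moreover, $\kappa_2(A)\le\kappa$, $\|A\|\le3$ and $\|A^{-1}\|\le\kappa$.

Throughout this section we assume
$$K\ge K_0,\qquad 4\le\kappa\le K,\qquad \log_q n\ge K^{12}, \tag{5}$$
where $K_0$ is a sufficiently large absolute constant. Thus the girth of $G$ exceeds $4K^{11}$, and $\frac13\le\zeta\le e^{-2/K}$. The letters $c$ and $C$ denote positive absolute constants, and $\mu=10^{-10}$.

We first show that the mass of $A^{-1}$ is spread evenly over all geodesics of a given length.

**Lemma 3.2.** *There are a number $\gamma\ge\frac12$ and a matrix $F$ such that, in the Frobenius norm,*
$$\|F\|_{\rm F}\le\gamma\sqrt n,\qquad \|A^{-1}-F\|_{\rm F}\le e^{-K^3}\gamma\sqrt n .$$
*For $1\le j\le K^4$, the entries $F_{uv}$ with $\mathrm{dist}(u,v)=j$ all have the same modulus, and their squares sum to $n\gamma^2(1-\zeta^2)\zeta^{2j}$.*

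*Proof.* Put $\rho=K^4$ and fix a vertex $v$. The ball of radius $\rho+1$ about $v$ is a tree. After a diagonal similarity with entries $\pm1$, we may assume that $S$ is nonnegative on this ball. Define
$$y_u=g\,\zeta^jq^{-j/2}\quad\text{if }\mathrm{dist}(u,v)=j\le\rho,\qquad g=\Big(\tau-\frac{d\zeta}{2q}\Big)^{-1}\ge\frac12,$$
and put $y_u=0$ elsewhere.

Then $(Ay)_v=1$. Since $2\tau=\zeta+\zeta^{-1}$, the vector $Ay$ vanishes at distances $1,\dots,\rho-1$. The sphere of radius $j\ge1$ has $dq^{j-1}$ vertices, so for $j\le\rho$ the squares of the entries of $y$ on it sum to $(d/q)g^2\zeta^{2j}$. Each of the spheres of radii $\rho$ and $\rho+1$ contributes at most $\frac14(d/q)g^2\zeta^{2\rho}$ to $\|Ay-e_v\|^2$. Hence
$$\|y-A^{-1}e_v\|\le\kappa g\zeta^\rho\le g\,e^{-K^3}.$$
Undo the similarity, take $y$ as column $v$ of $F$, and set $\gamma^2=(d/q)g^2/(1-\zeta^2)$. $\square$

Now fix a $K$-admissible scheme of range $k$ with $w\le K$. The equations $z_0=b$ and (3) form one block lower triangular system
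$$\mathcal L(\theta)\,z=(b,u_1,\dots,u_t). \tag{6}$$
A *link* is an off-diagonal position of $\mathcal L$ occupied by a nonzero of some $T_i$ or $B_{ij}$. It joins two unknowns. A *chain* is a walk along links, each of which may be traversed in either direction. If the links are divided into numbered groups, a chain is *monotone* when the group numbers do not decrease along it.

**Lemma 3.3.** *The links can be divided into $J$ groups of at most $\mu dn$ links each, where $1\le J\le3w/\mu$, so that the following holds for every admissible $\theta$. We have $\|\mathcal L(\theta)^{-1}\|\le e^{K^3}$, and there is a matrix $Y(\theta)$ with*
$$\|\mathcal L(\theta)^{-1}-Y(\theta)\|\le e^{-K^3}$$
*whose $(a,a')$ entry vanishes unless a monotone chain of at most $2K^{10}$ links leads from $a'$ to $a$.*

*Proof.* Order the unknowns of each stage so that $T_i$ is block lower triangular. Call the index sets of the diagonal blocks *cells*, and regard each entry of $z_0$ as a cell.

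List the links cell by cell, according to their row index. For each cell, first list the links coming from earlier cells, one at a time. Then list all links inside the cell as a single item. Every item has at most $\mu dn/2$ links, because $\mathrm{nnz}(A)\le\frac43dn$.

Cut this list into consecutive groups, closing a group as soon as it has more than $\mu dn/2$ links. Each group then has at most $\mu dn$ links, and
$$J\le1+\frac{2(w-1)\,\mathrm{nnz}(A)}{\mu dn}\le\frac{3w}\mu .$$

The *label* of a cell is the group number of the last link listed for it or for an earlier cell. If there is no such link, the label is 1. Labels are nondecreasing. A link inside a cell has the label of that cell as its group number. A link between two cells has a group number between their labels.

A *panel* is a maximal run of consecutive cells with the same stage and the same label. There are at most $J+t\le K^2$ panels. All links inside a panel belong to the group given by its label.

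Write $\mathcal L=\mathcal D-\mathcal N$, where $\mathcal D$ is the block diagonal part with respect to the panels. Each block of $\mathcal D$ is an identity matrix or a contiguous diagonal block of some block triangular $T_i$. In the latter case its inverse is the corresponding block of $T_i^{-1}$. Therefore $\|\mathcal D\|,\|\mathcal D^{-1}\|\le K$. Also $\|\mathcal N\|\le2K+t^2K^2\le3K^4$, and
$$\mathcal L^{-1}=\sum_{0\le j<K^2}(\mathcal D^{-1}\mathcal N)^j\mathcal D^{-1}. \tag{7}$$
It follows that $\|\mathcal L^{-1}\|\le K^3(3K^5)^{K^2}\le e^{K^3}$.

Put $E=I-K^{-2}\mathcal D^T\mathcal D$, whose eigenvalues lie in $[0,1-K^{-4}]$, and define
$$Q=K^{-2}\sum_{0\le j<K^8}E^j\mathcal D^T=(I-E^{K^8})\mathcal D^{-1}.$$
Then $\|Q\|\le K$ and $\|Q-\mathcal D^{-1}\|\le Ke^{-K^4}$. Let $Y$ be the sum (7) with $\mathcal D^{-1}$ replaced by $Q$. Telescoping each term gives
$$\|\mathcal L^{-1}-Y\|\le K^5(3K^5)^{K^2}e^{-K^4}\le e^{-K^3}.$$

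A nonzero of $Q$ requires a chain of fewer than $2K^8$ links inside one panel. A nonzero of $\mathcal N$ is a link to a later panel. By the properties of the labels, the resulting chains for $Y$ are monotone, and they have at most $2K^{10}$ links. $\square$

For each link, fix a shortest path in $G$ between its two sites, and call it the *route* of the link. The route of a chain is the concatenation of the routes of its links.

A walk is *reduced* if it never immediately reverses an edge. Every walk has a unique *reduction*, obtained by cancelling such reversals. The graph $G$ has $ndq^{j-1}$ reduced walks of length $j\ge1$.

We say that a reduced walk is *served* by a group if it has length zero, or is a subwalk of the reduced route of a chain that uses only links of that group. These chains may have any length. Nevertheless, a group serves few walks.

**Lemma 3.4.** *Let $m=24+\lceil4\log_qk\rceil$. A group of $r\le\mu dn$ links serves at most a fraction $14\mu$ of the reduced walks of length $m$.*

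*Proof.* We build a graph $H$ with a map to $G$. Start with the unknowns incident with the group, and identify the two ends of every link whose route has length zero. Call the resulting $M$ vertices *marked*. For each other link, join its ends by a new copy of its route. The numbers of edges and vertices satisfy
$$e(H)\le kr,\qquad e(H)-v(H)\le r-M. \tag{8}$$

Whenever two distinct edges of $H$ share an endpoint and have the same image in $G$, identify them, together with their other endpoints. This is a Stallings fold. It removes one edge and at most one vertex, so (8) is preserved. Continue until no fold is possible. A vertex of the final graph is marked if it comes from a marked vertex.

The map $H\to G$ is now injective on the edges at each vertex. Thus every degree $\Delta_y$ in $H$ is at most $d$, and reduced walks in $H$ map to reduced walks in $G$. A chain in the group gives a walk in $H$, whose reduction maps to the reduced route of the chain. Hence every served walk of positive length is the image of a reduced walk in $H$.

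An unmarked vertex has degree at least 2, because the two edges at an interior point of a route have different images. There are at most $M$ marked vertices. By (8),
$$\sum_y\max\{\Delta_y-2,0\}\le2\big(e(H)-v(H)\big)+2M\le2r. \tag{9}$$
This bound does not involve $k$.

Call a vertex $y$ of $H$ *large* if $\Delta_y-1>\sqrt q$. A large vertex has $\Delta_y\ge3$, so by (9) the degrees of the large vertices sum to at most $6r$. Call a reduced walk of length two in $G$ large if it is the image of a reduced walk in $H$ with a large midpoint. There are at most $6rq$ such walks, which is at most a fraction $6\mu$ of the total.

A uniformly random reduced walk of length $m$ has $m-1$ subwalks of length two, each uniformly distributed. By Markov's inequality, at least half of them are large with probability at most $12\mu$.

Any other served walk of length $m$ is the image of a reduced walk $y_0,\dots,y_m$ in $H$ with fewer than half of its interior vertices large. For such a walk,
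$$\prod_{i=1}^{m-1}(\Delta_{y_i}-1)\le q^{3(m-1)/4}.$$
For a fixed first directed edge, the reciprocals of these products sum to at most 1, since they are probabilities for the nonbacktracking random walk on $H$. There are therefore at most $2kr\,q^{3(m-1)/4}$ such walks. Relative to the $ndq^{m-1}$ reduced walks in $G$, this is a fraction at most $2\mu kq^{-(m-1)/4}\le2\mu$. $\square$

Next we combine the groups. Expansion prevents the few walks served by successive groups from fitting together to cover most long walks.

**Lemma 3.5.** *Let $l=2Jm$ and $j\ge l$. At most half of the reduced walks of length $j$ have the form $p_1p_2\cdots p_J$, where $p_i$ is served by group $i$.*

*Proof.* An initial part of such a walk has the same form, and all reduced walks of length $l$ have equally many extensions. So it suffices to treat $j=l$.

Let $R_m$ be the matrix counting the reduced walks of length $m$ between pairs of vertices. The relations $R_1=R$, $R_2=R^2-dI$ and $R_{i+1}=RR_i-qR_{i-1}$ for $i\ge2$ give
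$$R_m=q^{m/2}\big(U_m-q^{-1}U_{m-2}\big)\Big(\frac R{2\sqrt q}\Big),$$
where $U_m$ is the Chebyshev polynomial of the second kind.

The matrix $P=R_m/(dq^{m-1})$ is symmetric and doubly stochastic. The eigenvectors of $R$ for $\pm d$ have entries $\pm n^{-1/2}$. On their orthogonal complement, Lemma 3.1(b) shows that $P$ has norm at most $(m+1)q^{-m/2}\le0.007$. If $I_X$ is the coordinate projection onto a vertex set $X$, we obtain
$$\|I_XP\|\le0.007+\sqrt{2|X|/n}. \tag{10}$$

Define $P_i$ like $P$, but counting only walks served by group $i$. Then $0\le P_i\le P$ entrywise. By Lemma 3.4, the entries of $P_i$ sum to at most $\delta n$, where $\delta=14\mu$.

Let $X$ be the set of rows of $P_i$ with sum greater than $\sqrt\delta$, so that $|X|\le\sqrt\delta\,n$. The matrix $(I-I_X)P_i$ has row sums at most $\sqrt\delta$ and column sums at most 1. Its norm is thus at most $\delta^{1/4}$. With (10), this gives
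$$\|P_i\|\le0.007+(1+\sqrt2)\delta^{1/4}\le\frac1{36}. \tag{11}$$

Cut a walk $p_1\cdots p_J$ of length $2Jm$ into $2J$ blocks of length $m$. For each of the $J-1$ junctions, record the block number $\max\{1,\lceil h/m\rceil\}$, where $h$ is the position of the junction. The record is nondecreasing, so there are at most $2^{3J}$ possible records. At least $J$ blocks are not named in a given record. Each of these lies within one $p_i$, and the record determines $i$.

For a fixed record, we count the walks while ignoring the ban on reversals between blocks. Their number is at most
$$(dq^{m-1})^{2J}\,\mathbf 1^TP^{(1)}\cdots P^{(2J)}\mathbf 1,$$
where each factor is $P$ or some $P_i$, and at least $J$ factors are of the second kind. By (11), this is at most $n(dq^{m-1})^{2J}36^{-J}$. The total number of reduced walks of length $l$ is at least $nq^{2Jm}$. The fraction in question is therefore at most
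$$2^{3J}(d/q)^{2J}36^{-J}\le2^{-J}. \qquad\square$$

We can now bound the error of every admissible scheme from below.

**Theorem 3.1.** *Let $A$ be the matrix (4), and assume (5). Fix a $K$-admissible scheme of range $k$ and relative work $w\le K$. If $b$ is a standard Gaussian vector, then with probability at least $1-e^{-\sqrt n}$,*
$$\|x-x^*\|\ge\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{Cw(1+\log_qk)}\|x^*\|$$
*holds simultaneously for all admissible choices of the parameters.*

*Proof.* Take the groups of Lemma 3.3, and let $l=2Jm$. Then
$$l\le Cw(1+\log_qk)\le K^2.$$
Put $\sigma=\gamma\zeta^l\sqrt n$. By (5), we have $\sigma\ge\frac12\,3^{-K^2}\sqrt n\ge n^{0.49}$.

The output has the form $x=X(\theta)b+f(\theta,u)$, where $X(\theta)$ is the $(t,0)$ block of $\mathcal L(\theta)^{-1}$. Let $\widehat X(\theta)$ be the same block of $Y(\theta)$. Then $\|X-\widehat X\|_{\rm F}\le e^{-K^3}\sqrt n$.

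Suppose that $\widehat X_{vv'}\ne0$. Then a monotone chain leads from $b_{v'}$ to $x_v$, and its route has length at most $2K^{11}$. This is less than half the girth, so the reduction of the route is the unique geodesic from $v'$ to $v$.

We may compute this reduction by first reducing the part belonging to each group, and then appending the parts one at a time. Each appending cancels a final piece of the current walk against an initial piece of the new part. Hence the geodesic has the form $p_1\cdots p_J$ of Lemma 3.5.

For $1\le j\le K^4$, reduced walks of length $j$ correspond bijectively to ordered pairs of vertices at distance $j$. So for each $j$ with $l\le j\le K^4$, the matrix $\widehat X$ vanishes on at least half of these pairs. Lemma 3.2 yields
$$\|\widehat X-F\|_{\rm F}^2\ge\frac12n\gamma^2\big(\zeta^{2l}-\zeta^{2K^4}\big).$$
Since $\zeta^l\ge3^{-K^2}$, $\zeta^{K^4}\le e^{-2K^3}$ and $\gamma\ge\frac12$, it follows that
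$$\|X(\theta)-A^{-1}\|_{\rm F}\ge\frac23\sigma,\qquad \|X(\theta)-A^{-1}\|\le e^{K^3}+K\le n^{0.01} \tag{12}$$
for every admissible $\theta$.

It remains to allow the parameters to depend on $b$. A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$. It deviates from its mean by more than $h$ in a given direction with probability at most $e^{-h^2/(2\Lambda^2)}$; see [11].

For fixed $(\theta,u)$, apply this to $\phi(b)=\|(X-A^{-1})b+f\|$. We have $\mathbb E\phi^2\ge\|X-A^{-1}\|_{\rm F}^2$. Thus (12) gives $\mathbb E\phi\ge0.65\sigma$, and
$$\mathbb P\{\phi(b)<0.6\sigma\}\le\exp(-n^{0.9}). \tag{13}$$
In the same way, except with probability $2\exp(-n^{0.9})$,
$$\|b\|\le2\sqrt n,\qquad \|x^*\|\le1.1\gamma\sqrt n. \tag{14}$$

Under (14), all admissible parameters lie in the set defined by $|\theta_{ij}|\le K$, $u_i\in\mathcal U_i$ and $\|u_i\|\le2n^{3/2}$. This set lies in a ball of radius $n^2$ in a space of dimension at most $K^2+K\sqrt n$. It therefore contains an $n^{-2}$-net with at most $\exp(n^{0.6})$ points.

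Moving the parameters by $n^{-2}$ changes $\mathcal L$ by at most $K^3n^{-2}$ in norm. By (6) and Lemma 3.3, it changes $x$ by at most
$$e^{2K^3}\cdot K^3n^{-2}\cdot3Kn^{3/2}+e^{K^3}n^{-2}\le1 .$$
Now apply (13) to every point of the net. With probability at least $1-e^{-\sqrt n}$, all admissible parameters satisfy
$$\|x-x^*\|\ge0.6\sigma-1\ge0.55\sigma\ge\tfrac12\zeta^l\|x^*\|. \qquad\square$$

Theorem 3.1 determines the work needed for a prescribed accuracy, up to the factor involving the range.

**Theorem 3.2.** *Let $A$ be the matrix (4), and assume (5). Let $0<\varepsilon\le\frac14$ and $\kappa\ln(1/\varepsilon)\le\sqrt K$.*

*(a) Suppose that a $K$-admissible scheme of range $k$, with admissible parameters, achieves $\|x-x^*\|\le\varepsilon\|x^*\|$ with probability greater than $e^{-\sqrt n}$ for standard Gaussian $b$. Then*
$$W\ge c\,\mathrm{nnz}(A)\,\frac{\sqrt\kappa\,\ln(1/\varepsilon)}{1+\log_qk}.$$

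*(b) Some $K$-admissible scheme of range 1 achieves this accuracy for every $b$, with $W\le C\,\mathrm{nnz}(A)\sqrt\kappa\,\ln(1/\varepsilon)$.*

*Proof.* Part (a) is immediate if $w>K$. Otherwise it follows from Theorem 3.1, because $\ln(1/\zeta)\le3/\sqrt\kappa$ and $\ln\frac1{2\varepsilon}\ge\frac12\ln\frac1\varepsilon$.

For (b), use the Chebyshev iteration for $[\tau-1,\tau+1]$, started from zero. Its relative error after $N$ steps is at most $2\zeta^N$ [17]. Each step takes $O(1)$ stages with bounded coefficients and $O(\mathrm{nnz}(A))$ work. $\square$

The two bounds have the same order whenever $k\le q^{O(1)}$. With four nonzeros per row, every range $k\le\kappa^{O(1)}$ leaves a gap of at most $O(\ln\kappa)$.

## 4. The Preconditioned RCG Method

Starting from $x^{(0)}=0$, the PRCG method of [4] obtains $x^{(j+1)}$ by applying one or more preconditioned CG steps to
$$(A+\nu_jI)x=\nu_jx^{(j)}+b,$$
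with initial vector $x^{(j)}$. We allow both the shift $\nu_j\ge0$ and the preconditioner $M_j=L_jL_j^T$ to vary with $j$. Ordinary preconditioned CG is the case of one outer step with $\nu_0=0$.

**Theorem 4.1.** *Let $\kappa\ge4$, $k,s,\Gamma\ge1$ and $0<\varepsilon\le\frac14$. Let $A$ be the matrix (4), with*
$$\log_qn\ge\big(\kappa k\Gamma\ln(1/\varepsilon)\big)^C.$$
*Let $L_0,L_1,\dots$ be independent of $b$, each triangular in some ordering, with nonzeros only between vertices at distance at most $k$. Assume that $\kappa_2(L_j)\le\Gamma$ and $\mathrm{nnz}(L_j)\le s\,\mathrm{nnz}(A)$.*

*Then, for standard Gaussian $b$, the following holds with probability at least $1-e^{-\sqrt n/2}$. For all shifts and all inner stopping rules, even ones depending on $b$, the PRCG method needs at least*
$$\frac{c\,\sqrt\kappa\,\ln(1/\varepsilon)}{s\,(1+\log_qk)} \tag{15}$$
*inner steps in total to reach $\|x-x^*\|\le\varepsilon\|x^*\|$.*

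*Proof.* Scaling $L_j$ does not change the iterates, so assume $\|L_j\|=1$. Then $\|L_j^{-1}\|\le\Gamma$.

An outer step begins by computing $r=b-Ax$. An inner step consists of two triangular solves, giving $z=M_j^{-1}r$, followed by
$$p:=z+\beta p,\qquad h:=Ap,\qquad x:=x+\alpha p,\qquad r:=r-\alpha h-\alpha\nu_jp,$$
with $\beta=0$ in the first inner step.

We bound the coefficients. The CG step length satisfies
$$0<\alpha\le\frac1{\lambda_{\min}\big(M_j^{-1}(A+\nu_jI)\big)}\le\frac1{\nu_j+1/\kappa}.$$
Hence $\alpha\le\kappa$ and $\alpha\nu_j\le1$. The coefficient $\beta$ is the ratio of two successive values of $r^TM_j^{-1}r$. Since CG decreases $r^T(A+\nu_jI)^{-1}r$, we have $0\le\beta\le\Gamma^2\kappa$.

Put $K=\lfloor(\log_qn)^{1/12}\rfloor$. Fix an integer $N\ge1$ smaller than (15), and one of the $2^{N-1}$ ways of dividing $N$ inner steps among outer steps. This fixes a scheme of range $k$ with at most $7N$ stages and $w\le9sN$. The shifts enter only through the parameters.

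If the constant $C$ in the hypothesis is large enough, then (5) holds and $w\le K$. The scheme is then $K$-admissible, and its parameters are admissible. If $c$ is small enough, Theorem 3.1 shows that the relative error exceeds $\varepsilon$, except with probability $e^{-\sqrt n}$. There are at most $2^K\le e^{\sqrt n/2}$ choices of $N$ and of the division, so a union bound completes the proof. $\square$

The hypothesis on $\kappa_2(L_j)$ excludes only factors that greatly worsen the conditioning. If the eigenvalues of $M_j^{-1}(A+\nu_jI)$ have ratio at most $\kappa'$, then $\kappa_2(L_j)\le\sqrt{\kappa\kappa'}$.

For SSOR the hypothesis is automatic. In any ordering, the factor is a multiple of
$$L=I+\frac{\omega}{\tau+\nu}E,\qquad 0<\omega<2,$$
where $E$ is the strictly lower triangular part of $A$. We have $\|L\|\le1+d/\sqrt q$. The symmetric part of $L$ is $I-\omega S/(2\tau+2\nu)$, whose eigenvalues are at least $1-1/\tau\ge1/\kappa$. So $\Gamma=3\kappa\sqrt q$ is permissible.

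Consequently, on these matrices and in these dimensions, no prescribed sequence of orderings, relaxation factors and shifts lets SSOR-preconditioned RCG improve the order $\sqrt\kappa\ln(1/\varepsilon)$ of the iteration count.

## 5. Indefinite and Nonsymmetric Systems

The same argument gives the optimal order for two further classes. Let $\Sigma$ be the diagonal matrix equal to $1$ on one side of the bipartite graph $G$ and to $-1$ on the other. Put
$$\widetilde\zeta=\frac{\kappa-1}{\kappa+1},\qquad \eta=\frac{\widetilde\zeta^{-1}-\widetilde\zeta}2\ge\frac2\kappa,\qquad \widetilde A=\eta\Sigma+S .$$
Since $\Sigma S=-S\Sigma$, we have $\widetilde A^2=\eta^2I+S^2$. Hence $\kappa_2(\widetilde A)\le\kappa$ and $\|\widetilde A^{-1}\|\le\kappa$. The matrix $\widetilde A$ is a symmetric saddle point matrix. The matrix $\Sigma\widetilde A$ is nonsymmetric, with symmetric part $\eta I$.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.2 on $K$, $\kappa$, $n$ and $\varepsilon$, both of its conclusions hold for $\widetilde A$ and for $\Sigma\widetilde A$, with $\sqrt\kappa$ replaced by $\kappa$.*

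*Proof.* The proof of Theorem 3.1 uses only the nonzero pattern of $A$, the bounds $\|A^{-1}\|\le\kappa$ and $\frac13\le\zeta\le e^{-2/K}$, and Lemma 3.2. We check that lemma for $\widetilde A$ and $\widetilde\zeta$.

If $\Sigma_{vv}=1$, make $S$ nonnegative on the ball about $v$ as before. At distance $j\le K^4$ from $v$, take
$$y_u=(-1)^{\lfloor j/2\rfloor}g\,\widetilde\zeta^{\,j}q^{-j/2},\qquad g=\Big(\eta+\frac{d\widetilde\zeta}{2q}\Big)^{-1}\ge\frac12 .$$
Then $(\widetilde Ay)_v=1$. The identity $2\eta=\widetilde\zeta^{-1}-\widetilde\zeta$ makes $\widetilde Ay$ vanish at distances $1,\dots,K^4-1$, and the estimate on the last two spheres is unchanged. The case $\Sigma_{vv}=-1$ follows from $-\Sigma\widetilde A\Sigma=-\eta\Sigma+S$. Passing to $\Sigma\widetilde A$ changes only the signs of columns of the inverse.

The lower bound now follows from $\ln(1/\widetilde\zeta)\le3/\kappa$. The Chebyshev iteration for the normal equations gives the upper bound. $\square$

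We close with the limits of these results. The constants are very large, and $n$ is exponential in a power of $\kappa$. The theorems therefore rule out better dimension-independent guarantees within the class of Section 2, but do not predict timings at practical sizes. We do not know whether the factor $1+\log_qk$ or the stability assumption can be removed. Methods of unrestricted range are not covered, apart from the low-rank corrections allowed in (3).
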